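# Square-Root Acceleration of Modulus-Based Synchronous Multisplitting Multi-Parameter Methods for Symmetric and Nearly Symmetric $H_+$-Matrix Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 2013, Bai and Zhang introduced parallel modulus-based relaxation methods for linear complementarity problems. In 2014 and 2017, Zhang, Li and Gu added further parameters in the hope of faster convergence. In this paper, we determine the order of the possible gain for symmetric $H_+$-matrices. Let $\rho$ be the Jacobi spectral radius of the comparison matrix. For every symmetric $H_+$-matrix, after a renumbering, we construct a multisplitting and parameters with global convergence factor $1-c\sqrt{1-\rho}$, where $c>0$ is an absolute constant. Nothing is assumed about the sparsity pattern, the right-hand side or the initial vector. The square root is optimal for these methods in the worst case. On irreducible $M$-matrices with $\rho\ge1/2$, the parameter ranges of the three earlier papers give at best $1-4(1-\rho)$. For a suitably scaled irreducible $H_+$-matrix with asymmetry $\nu$, we obtain the factor $1-c(1-\rho)/(\sqrt{1-\rho}+\nu)$.

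**Keywords:** modulus-based method; linear complementarity problem; multisplitting; acceleration; $H_+$-matrix

---

## 1. Introduction

Given $A=(a_{ij})\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with

$$z\ge0,\qquad r=Az+q\ge0,\qquad z^Tr=0. \tag{1}$$

It has a unique solution $(z_*,r_*)$ when $A$ is positive definite or an $H_+$-matrix [1].

Modulus-based methods [2–4] replace (1) by an equation in $x$ and $|x|$. Bai and Zhang [5] distributed the resulting relaxation sweeps over several processors. Zhang and Li [6] gave each processor its own parameters. Zhang and Gu [7] added a second triangular part and a global relaxation, and remarked that well-chosen parameters should give faster convergence. These papers do not quantify the gain. For a single splitting, Cvetković, Hadjidimos and Kostić [8] found the Gauss–Seidel choice to be the best one under their criterion. The recent review [9] still lists the choice of parameters and splittings among the open challenges.

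For linear systems, overrelaxation improves the convergence rate from order $1-\rho$ to order $\sqrt{1-\rho}$. This is due to Young [10] for consistently ordered symmetric matrices and to Kahan [11] for Stieltjes matrices. For (1), Cryer [12] studied the asymptotic rate of projected SOR. Global square-root rates are known for the modulus method with a full linear solve in each step [3,4], and for momentum methods, which store additional vectors [13]. See [14] for momentum methods for nonsymmetric problems, and [15] for a recent extrapolation of projected sweeps. We know of no published square-root rate for the one-step triangular methods of [5–7].

We prove such a rate for every symmetric $H_+$-matrix, after a renumbering (Corollary 1). We also prove a rate for nonsymmetric $H_+$-matrices that keeps this order while the asymmetry is $O(\sqrt{1-\rho})$ (Theorem 3). Theorem 4 shows that the ranges of [5–7] miss this gain on $M$-matrices, and Theorem 5 gives matching worst-case lower bounds.

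The difficulty is that one choice of parameters must serve all $2^n$ sign patterns of $x$ and all switches between them. We overrelax only across a large cut of the matrix graph, and use the multiple parameters to compensate for its irregularity. We then evaluate an energy at a staggered, partly averaged point instead of the iterate.

The view of overrelaxation as a damped wave goes back to Garabedian [16]. Energies with a cross term are standard for momentum methods; see, for example, [17]. Testing against an average of past iterates is an idea from the multiplier theory of Zames and Falb [18], used for optimization methods in [19].

## 2. Notations and Lemmas

Write $A=D-B$ with $D=\operatorname{diag}(A)$. The matrix $A$ is an $H_+$-matrix if $D$ has positive diagonal entries and $\rho:=\rho(D^{-1}|B|)<1$. It is an $M$-matrix if also $B\ge0$. Put

$$A_s=\tfrac12(A+A^T),\qquad A_a=\tfrac12(A-A^T).$$

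The symbol $\le$ is entrywise, $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean norm. If $A_s$ is positive definite, $\|x\|_A=(x^TAx)^{1/2}$. Also, $x_\pm=(|x|\pm x)/2$.

We call $A$ *doubly dominant* if $\sum_{j\ne i}|a_{ij}|\le a_{ii}$ and $\sum_{j\ne i}|a_{ji}|\le a_{ii}$ for every $i$. If $A_s$ is positive definite, the *asymmetry* of $A$ is

$$\nu=\max_{x\neq0}\frac{\|D^{-1/2}A_ax\|}{\|x\|_A}.$$

**Lemma 1.** *Let $A$ be an $H_+$-matrix. Put $\lambda=1-\rho$ if $A$ is symmetric or irreducible, and take any $\lambda\in(0,1-\rho)$ otherwise. There are positive diagonal matrices $D_1,D_2$ such that $\tilde A=D_1AD_2$ is doubly dominant and $\tilde A_s\succeq\lambda\operatorname{diag}(\tilde A)$. For symmetric $A$ one can take $D_1=D_2$.*

**Proof.** Perron–Frobenius theory [20] gives $u,v>0$ with $|B|u\le(1-\lambda)Du$ and $|B|^Tv\le(1-\lambda)Dv$. For symmetric $A$, treat each irreducible block separately and take $v=u$. Put $D_1=\operatorname{diag}(v)$ and $D_2=\operatorname{diag}(u)$. The absolute off-diagonal sums in row $i$ and in column $i$ of $\tilde A$ are at most $(1-\lambda)\tilde a_{ii}$, which gives both claims. □

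**Lemma 2.** *If $A$ is doubly dominant and $A_s$ is positive definite, then $A_s\preceq2D$, $\|D^{-1/2}Ax\|^2\le2\|x\|_A^2$ for all $x$, and $\nu\le\sqrt2$.*

**Proof.** By the Schur test, $J=D^{-1/2}BD^{-1/2}$ has $\|J\|\le1$. This gives the first claim. It also gives $\|(I-J)y\|^2\le2y^T(I-J)y$, which is the second. Applying the second claim to $A$ and $A^T$ gives the third. □

Divide the indices into two classes, with coordinate projections $\Pi_1$ and $\Pi_2=I-\Pi_1$. A *cut pair* for $A$ consists of a positive diagonal matrix $W$ and a matrix $L=\Pi_2L\Pi_1$ such that

$$0\preceq W-L-L^T\preceq A_s. \tag{2}$$

If the first class is numbered first, $L$ is strictly lower triangular. Indices of the same class may be coupled in $A$.

**Lemma 3.** *Let $A$ be doubly dominant with positive diagonal, and write $A_s=(s_{ij})$. Partition the indices into subdomains. Suppose that, for some $\varphi\in[0,1)$ and every $i$, the sum $o_i$ of $|s_{ij}|$ over all $j$ outside the subdomain of $i$ is at most $\varphi a_{ii}$. Then there is a cut pair in which $L$ couples only indices of the same subdomain and*

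$$\chi D\le W\le D,\qquad \chi=(1-\varphi)/2. \tag{3}$$

*With a single subdomain, $\chi=1/2$ is always possible.*

**Proof.** Call $\{i,j\}$ *selected* if $i$ and $j$ lie in the same subdomain and in different classes. Choose the classes to maximize the sum of $|s_{ij}|$ over the selected pairs. Put $L_{ij}=-s_{ij}$ if $\{i,j\}$ is selected and $i$ is in the second class, and $L_{ij}=0$ otherwise. Put

$$W_{ii}=a_{ii}-\sum_{j\ne i,\ \{i,j\}\text{ not selected}}|s_{ij}|.$$

Both $W-L-L^T$ and $A_s-(W-L-L^T)$ are symmetric and weakly diagonally dominant with nonnegative diagonal. This proves (2).

Moving $i$ to the other class cannot increase the selected weight. So at most half of the weight joining $i$ to its own subdomain is not selected. Hence $W_{ii}\ge a_{ii}-o_i-\frac12(a_{ii}-o_i)\ge\chi a_{ii}$. □

## 3. Modulus-Based Multi-Parameter Methods Built on a Cut

Let $A=D-L_k-F_k-U_k$ for $k=1,\dots,l$, where $L_k$ and $F_k$ are strictly lower triangular. Let $E_k\ge0$ be diagonal with $\sum_kE_k=I$. This multisplitting is *compatible* if $|B|=|L_k|+|F_k|+|U_k|$ for all $k$.

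For a positive diagonal matrix $\Omega$, put

$$\Phi(x)=Ax_+-\Omega x_-+q.$$

The unique zero of $\Phi$ is $x_*=z_*-\Omega^{-1}r_*$. We write the global modulus-based synchronous multisplitting multi-parameter TOR (GMSMMTOR) method of [7] in correction form. Its scaling constant only rescales $x$, and we set it equal to $2$.

**Method 1 (GMSMMTOR [7]).** *Given $x^{(0)}\in R^n$, for $m=0,1,\dots$ put $z^{(m)}=x^{(m)}_+$, solve*

$$M_k(x^{(m,k)}-x^{(m)})=-2\alpha_k\Phi(x^{(m)}),\qquad M_k=\alpha_k\Omega+D-\beta_kL_k-\gamma_kF_k,$$

*for $k=1,\dots,l$, and set $x^{(m+1)}=\omega\sum_kE_kx^{(m,k)}+(1-\omega)x^{(m)}$.*

Thus

$$x^{(m+1)}=x^{(m)}-R\,\Phi(x^{(m)}),\qquad R=2\omega\sum_k\alpha_kE_kM_k^{-1}. \tag{4}$$

Suppose that $x_*$ has no zero entry, and let $\mathcal T$ be the set of indices where it is positive. Near $x_*$ the error is multiplied by $I-RA_{\mathcal T}$, where $A_{\mathcal T}$ has the columns of $A$ in $\mathcal T$ and those of $\Omega$ elsewhere. We call the spectral radius of this matrix the *local factor*. Every set $\mathcal T$ occurs for some $q$.

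**Method 2.** *Given a cut pair $(W,L)$, $\tau>0$ and $0<\varepsilon\le1$, put $\Omega=W/\tau$. Starting from $x^{(0)}\in R^n$, put $z^{(m)}=x^{(m)}_+$ and compute*

$$x^{(m+1)}=z^{(m)}-\tau W^{-1}(Az^{(m)}+q)+2(1-\varepsilon)W^{-1}L\,(x^{(m+1)}-x^{(m)}). \tag{5}$$

All entries of the first class are computed simultaneously, and then all entries of the second. A step costs one product with $A$ and one with $L$.

**Lemma 4.** *Let $A$ have positive diagonal, and number the indices so that $L$ is strictly lower triangular. Let $\alpha_1,\dots,\alpha_l$ be the distinct values of $a_{ii}/\Omega_{ii}$, and let $\bar\alpha$ be the largest. Let $E_k$ select the indices with value $\alpha_k$. Then Method 2 is Method 1 with $\omega=1$, $F_k=0$ and*

$$\beta_k=\frac{2(1-\varepsilon)}{\tau}(\alpha_k+\bar\alpha),\qquad L_k=\frac{L(\alpha_kI+\Omega^{-1}D)}{\alpha_k+\bar\alpha}.$$

*If $A$ is symmetric and $L$ comes from Lemma 3, this multisplitting is compatible.*

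**Proof.** Put $K=2(1-\varepsilon)L/\tau$. Then (5) is (4) with $R=(\Omega-K)^{-1}$. For the stated parameters,

$$M_k=(I-K\Omega^{-1})(\alpha_k\Omega+D),\qquad 2\alpha_kE_k(\alpha_k\Omega+D)^{-1}=E_k\Omega^{-1}.$$

Hence $2\alpha_kE_kM_k^{-1}=E_k(\Omega-K)^{-1}$, and we sum over $k$. In the symmetric case each entry of $L_k$ is the corresponding entry of $B$ times a number in $[0,1]$, which gives compatibility. □

**Remark 1.** With the cut pair of Lemma 3, different subdomains interact only through $Az^{(m)}$. They need no overlap and exchange data once per step.

## 4. Convergence Analysis

In 2013, Bai and Zhang proved the following result for common parameters.

**Theorem 1 ([5]).** *Let $A$ be an $H_+$-matrix and $\Omega\ge D$. Let the multisplitting be compatible, with $F_k=0$, $\alpha_k=\alpha$, $\beta_k=\beta$ and $\omega=1$. If $0<\beta\le\alpha<1/\rho$, then Method 1 converges from every initial vector.*

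In 2014 and 2017, the papers [6,7] kept compatibility and $\Omega\ge D$, and considered the wider ranges

$$0<\beta_k,\gamma_k\le\alpha_k\le1\qquad\text{or}\qquad 0<\beta_k,\gamma_k<1/\rho,\quad1<\alpha_k<1/\rho. \tag{6}$$

In [6], $\omega=1$. In [7], $0<\omega<2/(1+\rho')$ for a number $\rho'\ge2\rho-1$, so that $\omega<1/\rho$.

Our main estimate concerns much larger values of $\beta_k$.

**Theorem 2.** *Let $(W,L)$ be a cut pair for $A\in R^{n\times n}$. Let $\lambda>0$, $0<\tau\le1/16$ and $0<\varepsilon\le1/4$ satisfy*

$$\lambda W\preceq A_s\preceq\frac{W}{8\tau},\qquad \|W^{-1/2}A_ax\|\le\frac\varepsilon8\|x\|_A\quad\text{for all }x. \tag{7}$$

*Then, for every $q$, every $x^{(0)}$ and every $m\ge0$, Method 2 satisfies*

$$\|z^{(m)}-z_*\|_A\le12\,(1-\kappa)^{m/2}\,\|x^{(0)}-x_*\|_\Omega,\qquad \kappa=\frac{\tau\varepsilon\lambda}{3(8\lambda+\varepsilon^2)}. \tag{8}$$

**Proof.** *Step 1: Normalization.* Multiply $x$ and $z$ by $\Omega^{1/2}$, and $q$ and $r_*$ by $\Omega^{-1/2}$, keeping their names. Put

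$$G=\Omega^{-1/2}A\Omega^{-1/2}=S+N,\qquad C=W^{-1/2}LW^{-1/2},\qquad H=I-C-C^T,$$

where $S$ is symmetric and $N$ is skew-symmetric. Also put

$$C_\varepsilon=(1-\varepsilon)C,\qquad P=I-2C_\varepsilon,\qquad T=\Pi_2+2C_\varepsilon,\qquad \sigma=\tau\varepsilon/8.$$

Now $x_*=z_*-r_*$. With $e_m=z^{(m)}-z_*$, the iteration reads

$$x^{(m+1)}=z^{(m)}-Ge_m-r_*+2C_\varepsilon(x^{(m+1)}-x^{(m)}). \tag{9}$$

The two norms in (8) become $\|e_m\|_S$ and $\|x^{(0)}-x_*\|$. The hypotheses become

$$0\preceq\tau H\preceq S,\qquad\tau\lambda I\preceq S\preceq\tfrac18I,\qquad\|Nx\|\le\tfrac18\varepsilon\sqrt\tau\,\|x\|_S. \tag{10}$$

Since $H\succeq0$ and $C=\Pi_2C\Pi_1$, we have $\|C\|\le1$, $H\preceq2I$ and $\|T\|\le\sqrt5$. Consequently

$$\|Gx\|,\ \|G^Tx\|\le0.4\|x\|_S,\qquad\|TGx\|\le\|x\|_S,\qquad\|I-G\|\le1. \tag{11}$$

Completing the square gives $x^THx=\|\Pi_1Hx\|^2+\|\Pi_2x\|^2-\|C^Tx\|^2$. The same computation applies with $C_\varepsilon$ in place of $C$. Also $x^TPx=\varepsilon\|x\|^2+(1-\varepsilon)x^THx$. Therefore

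$$x^THx\ge\|\Pi_1Hx\|^2,\qquad x^TPx\ge\max\{\|\Pi_1x-C_\varepsilon^Tx\|^2,\ \varepsilon\|x\|^2\}. \tag{12}$$

*Step 2: The averaged point.* Define vectors supported on the second class by

$$\bar e_0=\Pi_2e_0,\qquad\bar e_{m+1}=\tfrac23\bar e_m+\tfrac13\Pi_2e_{m+1},$$

$$p_0=0,\qquad p_{m+1}=\bar e_{m+1}-\bar e_m,\qquad\delta_m=p_{m+1}-p_m.$$

Then $\Pi_2e_m=\bar e_m+2p_m$ for all $m\ge0$. Put

$$w_m=\Pi_1e_m+\bar e_{m+1}.$$

Each entry of $z_*+w_m$ is a convex combination of entries of the iterates $z^{(j)}$. Hence $z_*+w_m\ge0$ and $r_*^Tw_m\ge0$.

Fix $m$, and write

$$y=w_{m+1}-w_m,\qquad v=y-\delta_{m+1},\qquad d=e_{m+1}-e_m.$$

The definitions give

$$\begin{gathered}\Pi_2y=p_{m+2},\qquad\Pi_1d=\Pi_1y=v-p_{m+1},\qquad d=v+2\delta_m,\\ e_m=w_m+p_{m+1}-2\delta_m,\qquad e_{m+1}=w_m+p_{m+1}+v.\end{gathered} \tag{13}$$

We use the nonnegative quantities $X,Y,Q$ defined by

$$X=\|w_m\|_S,\qquad Y^2=\|y\|^2+\|\delta_m\|^2+\|\delta_{m+1}\|^2,\qquad Q^2=\|p_{m+1}\|^2+\|\delta_m\|^2.$$

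Since $p_{m+1}=\Pi_2y-\delta_{m+1}$, we have $Q^2\le2Y^2$. By Cauchy–Schwarz, $\|e_m-w_m\|$ and $\|d\|$ are at most $\sqrt6\,Y$, and $\|e_{m+1}-w_m\|\le\sqrt8\,Y$. Also $\|e_m-w_m\|\le\sqrt5\,Q$. Thus

$$\|d\|_S\le Y,\qquad\|e_m\|_S,\ \|e_{m+1}\|_S\le X+Y,\qquad\|e_m\|_S\le X+\sqrt{5/8}\,Q. \tag{14}$$

Below, $\Delta$ denotes the forward difference in $m$.

*Step 3: The complementarity inequality.* Let

$$g=\Pi_1x_-^{(m+1)}+\Pi_2x_-^{(m+2)}\ge0.$$

By (9), $\Pi_1(x^{(m+2)}-x^{(m+1)})=\Pi_1(I-G)d$. Using $x_-=z-x$ and (9) again,

$$\begin{aligned}\Pi_1g&=\Pi_1(d+Ge_m+r_*),\\ \Pi_2g&=p_{m+2}+2\delta_{m+1}+\Pi_2(Ge_{m+1}+r_*)-2C_\varepsilon(I-G)d.\end{aligned}$$

Adding these gives

$$g=Py+2\delta_{m+1}+Ge_m+TGd+r_*. \tag{15}$$

On the other hand,

$$\begin{aligned}\Pi_1(y+\sigma w_m)&=\Pi_1\big(z^{(m+1)}-[z_*+(1-\sigma)w_m]\big),\\ \Pi_2(y+\sigma w_m)&=\tfrac13\Pi_2\big(z^{(m+2)}-[z_*+(1-3\sigma)w_m]\big).\end{aligned}$$

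Both vectors in square brackets are nonnegative. Wherever $g_i>0$, the corresponding entry of $z^{(m+1)}$ in the first line, or of $z^{(m+2)}$ in the second, vanishes. Therefore

$$y^Tg+\sigma w_m^Tg\le0. \tag{16}$$

*Step 4: A lower bound for $y^Tg$.* Put $f=\Pi_1y-C_\varepsilon^Ty$, so that $T^Ty=y+\Pi_1y-2f$. Write $\langle a,b\rangle=a^TSb$. By (13),

$$\langle y,e_m\rangle+\langle T^Ty,d\rangle=\langle y,w_m\rangle+\langle v+\delta_{m+1},v+p_{m+1}\rangle+\langle v-p_{m+1}-2f,\ v+2\delta_m\rangle.$$

Expand the right side and substitute

$$\begin{aligned}2\langle y,w_m\rangle&=\Delta\|w_m\|_S^2-\|v+\delta_{m+1}\|_S^2,\\ 2\langle\delta_{m+1},p_{m+1}\rangle&=\Delta\|p_{m+1}\|_S^2-\|\delta_{m+1}\|_S^2,\\ 2\langle\delta_m,p_{m+1}\rangle&=\Delta\|p_m\|_S^2+\|\delta_m\|_S^2.\end{aligned}$$

Completing the square in $v$ gives the identity

$$\begin{aligned}\langle y,e_m\rangle+\langle T^Ty,d\rangle={}&\Delta\big[\tfrac12\|w_m\|_S^2+\tfrac12\|p_{m+1}\|_S^2-\|p_m\|_S^2\big]+\tfrac32\big\|v+\tfrac23(\delta_m-f)\big\|_S^2\\&-\tfrac23\|f+2\delta_m\|_S^2+\|\delta_m\|_S^2-\|\delta_{m+1}\|_S^2.\end{aligned} \tag{17}$$

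The vectors $f$ and $\delta_m$ are supported on different classes. By (10), the second line of (17) is therefore at least

$$-\tfrac1{12}\|f\|^2-\tfrac13\|\delta_m\|^2-\tfrac18\|\delta_{m+1}\|^2.$$

For the remaining terms of $y^Tg$, we have $r_*^Ty=\Delta(r_*^Tw_m)$, and (10) and (12)–(14) give

$$y^TPy\ge\tfrac1{12}\|f\|^2+\tfrac{11}{12}\varepsilon\|y\|^2,\qquad2y^T\delta_{m+1}=\Delta\|p_{m+1}\|^2+\|\delta_{m+1}\|^2,$$

$$|y^TNe_m+y^TTNd|\le\tfrac18\varepsilon\sqrt\tau\,Y\big(X+(1+\sqrt5)Y\big)\le\tfrac\sigma4X^2+\tfrac\varepsilon4Y^2.$$

Define

$$V'_m=\tfrac12\|w_m\|_S^2+r_*^Tw_m+\|p_{m+1}\|^2+\tfrac12\|p_{m+1}\|_S^2-\|p_m\|_S^2+\tfrac58\|\delta_m\|^2.$$

After $\Delta V'_m$ is extracted, $\|\delta_{m+1}\|^2$ has coefficient $\frac78-\frac58$ and $\|\delta_m\|^2$ has coefficient $\frac58-\frac13$. Both are at least $\frac14\ge\varepsilon$. Hence

$$y^Tg\ge\Delta V'_m+\tfrac23\varepsilon Y^2-\tfrac\sigma4X^2. \tag{18}$$

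*Step 5: A lower bound for $w_m^Tg$.* Put

$$\Sigma=\Pi_1-\Pi_2,\qquad Z=\varepsilon I-(1-\varepsilon)\Sigma\preceq I,\qquad t_m=2p_{m+1}+TGe_m.$$

Then $P=Z+2(1-\varepsilon)H\Pi_1$, and (15) reads $g=Py+Ge_m+r_*+\Delta t_m$. With $V''_m=\frac12w_m^TZw_m+w_m^Tt_m$ we obtain

$$w_m^Tg=\Delta V''_m-\tfrac12y^TZy-y^Tt_{m+1}+2(1-\varepsilon)(\Pi_1Hw_m)^Ty+w_m^TGe_m+r_*^Tw_m.$$

By (10)–(14),

$$\|t_{m+1}\|\le X+3Y,\qquad\|\Pi_1Hw_m\|\le X/\sqrt\tau,\qquad w_m^TGe_m\ge X^2-0.4\sqrt6\,XY\ge X^2-XY.$$

Since $\tau\le1/16$, it follows that

$$\begin{aligned}w_m^Tg&\ge\Delta V''_m+r_*^Tw_m+X^2-(2\tau^{-1/2}+2)XY-\tfrac72Y^2\\&\ge\Delta V''_m+r_*^Tw_m+\tfrac12X^2-\tfrac4\tau Y^2.\end{aligned} \tag{19}$$

Put $V_m=V'_m+\sigma V''_m$. Inserting (18) and (19) into (16) gives

$$V_{m+1}-V_m\le-\tfrac\sigma4X^2-\tfrac\varepsilon6Y^2-\sigma\,r_*^Tw_m. \tag{20}$$

*Step 6: The size of $V_m$.* From $\|p_m\|_S^2\le2\|p_{m+1}\|_S^2+2\|\delta_m\|_S^2$ and $S\preceq I/8$,

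$$\tfrac38Q^2\le V'_m-\tfrac12X^2-r_*^Tw_m\le\tfrac{17}{16}Q^2.$$

The matrix $\Sigma H-\Sigma=C-C^T$ is skew-symmetric. So

$$|w_m^T\Sigma w_m|=|(\Sigma w_m)^THw_m|\le\sqrt{2/\tau}\,\|w_m\|X.$$

Also $\|t_m\|\le X+3Q$ by (11) and (14). Therefore

$$\sigma\big|V''_m-\tfrac\varepsilon2\|w_m\|^2\big|\le\frac{\sigma}{\sqrt\tau}\|w_m\|(X+Q)\le\tfrac{\sigma\varepsilon}4\|w_m\|^2+\tfrac14(X^2+Q^2).$$

Together these bounds yield

$$\tfrac14X^2+\tfrac18Q^2\le V_m\le\tfrac34X^2+\tfrac{21}{16}Q^2+\tfrac34\sigma\varepsilon\|w_m\|^2+r_*^Tw_m. \tag{21}$$

Since $\|w_m\|^2\le X^2/(\tau\lambda)$ and $Q^2\le2Y^2$,

$$V_m\le\tfrac34\Big(1+\frac{\varepsilon^2}{8\lambda}\Big)X^2+3Y^2+r_*^Tw_m.$$

By definition, $3\kappa(1+\varepsilon^2/(8\lambda))=\sigma\le\varepsilon/6$. So (20) implies $V_{m+1}\le(1-\kappa)V_m$. By (14), (21) and Cauchy–Schwarz, $\|e_m\|_S^2\le9V_m$.

*Step 7: The initial value.* Put $\xi=\|x^{(0)}-x_*\|$. Then $\|e_0\|\le\xi$. By (9) and (11), $\|\Pi_1(x^{(1)}-x^{(0)})\|\le2\xi$, and hence $\|e_1\|\le\|x^{(1)}-x_*\|\le5\xi$. It follows that

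$$\|p_1\|=\|\delta_0\|\le2\xi,\qquad\|w_0\|=\|e_0+p_1\|\le3\xi.$$

If $x_i>0$ and $(r_*)_i>0$, then $(x-x_*)_i=x_i+(r_*)_i$. Thus $r_*^Tx_+\le\frac14\|x-x_*\|^2$ for every $x$, and

$$r_*^Tw_0\le r_*^T\big(z^{(0)}+\tfrac13z^{(1)}\big)\le\tfrac73\xi^2.$$

Now (21) gives $V_0\le14\xi^2$. Hence $\|e_m\|_S^2\le126(1-\kappa)^m\xi^2$, which proves (8). □

We now apply Theorem 2 to $H_+$-matrices. Replace $q$ by $D_1q$, and multiply $A,\Omega,L_k,F_k$ by $D_1$ on the left and $D_2$ on the right. The solution and the iterates of Method 1 are then multiplied by $D_2^{-1}$. By Lemma 1, the next theorem therefore covers every $H_+$-matrix, with the asymmetry and the norms taken after scaling.

**Theorem 3.** *Let $A$ be doubly dominant with positive diagonal, let $A_s\succeq\lambda D$ with $\lambda>0$, and let $\nu$ be its asymmetry. Take a cut pair with $\chi D\le W\le D$ and $\chi>0$; one with $\chi=1/2$ always exists. Put*

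$$\tau=\chi/16,\qquad\varepsilon_0=\max\{\sqrt{8\lambda},\ 8\nu/\sqrt\chi\}.$$

*Choose $\varepsilon=\varepsilon_0$ if $\varepsilon_0\le1/4$, and $\varepsilon=1$ otherwise. Then, for all $q$, $x^{(0)}$ and $m$, Method 2 satisfies*

$$\|z^{(m)}-z_*\|_A\le12\exp\Big(-\frac{\chi\lambda\,m}{192\,\varepsilon_0}\Big)\|x^{(0)}-x_*\|_\Omega. \tag{22}$$

**Proof.** By Lemma 2, $\lambda W\preceq A_s\preceq2D\preceq W/(8\tau)$. Also $\|W^{-1/2}A_ax\|\le\nu\chi^{-1/2}\|x\|_A$.

If $\varepsilon_0\le1/4$, Theorem 2 applies. Since $\varepsilon_0^2\ge8\lambda$, it gives $\kappa\ge\tau\lambda/(6\varepsilon_0)$, and (22) follows.

If $\varepsilon=1$, use the normalization of Step 1. The iteration is then $x^{(m+1)}-x_*=(I-G)e_m$. Lemma 2 gives $\|Gx\|^2\le\|x\|_S^2$, so

$$\|e_{m+1}\|^2\le\|e_m\|^2-\|e_m\|_S^2\le(1-\tau\lambda)\|e_m\|^2.$$

Here $\tau\lambda\ge\tau\lambda/(6\varepsilon_0)$ and $\|e_m\|_S\le\|e_m\|$, so (22) follows again. □

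For an irreducible $H_+$-matrix we may take $\lambda=1-\rho$ and $\chi=1/2$. The bound (22) then shrinks by a fixed factor every

$$O\Big(\frac1{\sqrt{1-\rho}}+\frac{\nu}{1-\rho}\Big)$$

steps. For a partition as in Lemma 3, the constant depends on $\varphi$ but not on the number of subdomains.

**Corollary 1.** *Let $A$ be any symmetric $H_+$-matrix. After a renumbering, there are a compatible multisplitting, a diagonal matrix $\Omega$ with $16D\le\Omega\le32D$, and parameters with $\omega=1$, all independent of $q$, such that Method 1 satisfies*

$$\|z^{(m)}-z_*\|_A\le12\exp\Big(-\frac{m\sqrt{1-\rho}}{1100}\Big)\|x^{(0)}-x_*\|_\Omega$$

*for all $q$, $x^{(0)}$ and $m$.*

**Proof.** Scale by Lemma 1 with $D_1=D_2$, which preserves both norms and compatibility. Apply Theorem 3 with the cut pair of Lemma 3, $\chi=1/2$, $\nu=0$ and $\lambda=1-\rho$. Note that $384\sqrt8<1100$, and use Lemma 4. □

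**Remark 2.** When $1-\rho\le1/128$, these parameters satisfy $1/32\le\alpha_k\le1/16$ and $3\le\beta_k\le8$. They leave the setting of [6,7] only through the size of $\beta_k$. For symmetric matrices, Theorem 2 gives convergence for every $\varepsilon\in(0,1/4]$. A poor estimate of $\lambda$ therefore affects only the speed.

**Remark 3.** A maximum cut need not be computed. The polynomial-time algorithm of [21] finds a cut in which no vertex can multiply its own cut weight by more than $4$ by changing sides. With this cut, the proof of Lemma 3 gives $\chi=(1-\varphi)/5$.

Next we show that the earlier parameter ranges contain no such acceleration.

**Theorem 4.** *Let $A$ be an irreducible $M$-matrix with $n\ge2$, let $\Omega\ge D$, and let the multisplitting be compatible. Suppose that $\omega>0$, $\alpha_k>0$ and*

$$0\le\beta_k,\gamma_k\le\min\{1+\alpha_k,\ 1/\rho\}.$$

*Whenever $z_*>0$, the local factor of Method 1 is at least $1-2\omega(1-\rho)$. In particular, if $\rho\ge1/2$, it is at least $1-4(1-\rho)$ throughout (6) with $\omega<1/\rho$.*

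**Proof.** Compatibility gives $L_k,F_k,U_k\ge0$. Hence $M_k^{-1}\ge0$ and

$$M_k-(1+\alpha_k)A=\alpha_k(\Omega-D)+(1+\alpha_k)B-\beta_kL_k-\gamma_kF_k\ge0.$$

So $M_k^{-1}A$, and therefore $RA$, has nonpositive off-diagonal entries. By Perron–Frobenius theory, $RA$ has a real eigenvalue $\eta$ with a nonnegative left eigenvector.

Let $u>0$ satisfy $Bu=\rho Du$. Then $M_ku\ge\alpha_kDu$, whence

$$RAu=(1-\rho)RDu\le2\omega(1-\rho)u.$$

Multiplying by the left eigenvector gives $\eta\le2\omega(1-\rho)$, and $1-\eta$ is an eigenvalue of $I-RA$. For $\rho\ge1/2$, both ranges in (6) satisfy the hypothesis and $1/\rho\le2$. □

Finally we bound what other choices could achieve. We say that a method has *speed* $s$, a positive integer, if from the zero initial vector its iterate $z^{(m)}$ vanishes at graph distance greater than $sm$ from the support of $q$. The graph is that of $|A|+|A|^T$. With the cut pair of Lemma 3, Method 2 has speed $2$.

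**Theorem 5.** *Let $1/2\le\rho<1$.*

*(i) Let $A=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$. For every $\Omega$, every multisplitting and all real parameters for which Method 1 is defined, some $q$ has local factor at least $1-5\sqrt{1-\rho}$.*

*(ii) Let $0<\nu\le\sqrt2$. There is $\zeta\in(0,1)$ with*

$$1-\zeta\le\min\{2\sqrt{1-\rho},\ 6(1-\rho)/\nu\}$$

*and the following property. For each $n\ge3$ there are a vector $q$ and a doubly dominant $M$-matrix with $D=I$, Jacobi radius $\rho$, $A_s\succeq(1-\rho)I$ and asymmetry at most $\nu$, on which every method of speed $s$ started at zero satisfies*

$$\|z^{(m)}-z_*\|\ge(1-\rho)\,\zeta^{sm+1}\|z_*\|>0\qquad\text{whenever }2sm+2\le n.$$

**Proof.** (i) By (4), $R=\begin{pmatrix}a&0\\c&b\end{pmatrix}$. Suppose that all four local factors are at most $1-\eta$, with $\eta>0$. Then every eigenvalue of every $RA_{\mathcal T}$ has real part at least $\eta$ and modulus at most $2$. Put $t=\operatorname{tr}(RA)=a+b-c\rho\ge2\eta$.

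For $\mathcal T=\emptyset$ we get $a\Omega_{11}\ge\eta$ and $b>0$. For $\mathcal T=\{2\}$, the determinant and the trace give

$$ab\,\Omega_{11}\le4,\qquad a\Omega_{11}+t-a>0.$$

Thus $b\le4/\eta$ and $ab\le4+4t/\eta\le6t/\eta$.

One eigenvalue of $RA$ has modulus at least $t/2$, and the other has modulus at least $\eta$. So

$$\eta t/2\le\det(RA)=ab(1-\rho^2)\le12t(1-\rho)/\eta.$$

Therefore $\eta^2\le24(1-\rho)$.

(ii) We use the standard finite-propagation argument; compare [13]. Put $\theta=\nu/\sqrt2$. With indices modulo $n$, define

$$(Az)_j=z_j-\tfrac\rho2\big[(1+\theta)z_{j-1}+(1-\theta)z_{j+1}\big].$$

This circulant matrix has the stated properties. The bound on its asymmetry follows from $\rho^2\theta^2\sin^2\psi\le2\theta^2(1-\rho\cos\psi)$ for all real $\psi$.

Let $q_0=-1$ and $q_j=0$ otherwise. Then $z_*=-A^{-1}q\ge0$ and $\|z_*\|\le\sum_j(z_*)_j=1/(1-\rho)$. Let $\zeta$ be the root in $(0,1)$ of

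$$2\zeta=\rho[(1+\theta)+(1-\theta)\zeta^2].$$

Any other root exceeds $1$. On the infinite line, the Neumann series gives a nonnegative summable Green function $\Gamma$ with $\Gamma_0\ge1$. The recurrence forces $\Gamma_j=\Gamma_0\zeta^j$ for $j\ge0$. Since $z_*$ is the periodization of $\Gamma$, its entry $sm+1$ is at least $\zeta^{sm+1}$. The same entry of $z^{(m)}$ is zero, which proves the error bound.

With $t=1-\zeta$, the equation for $\zeta$ becomes

$$1-\rho=t(1-\rho+\rho\theta)+\tfrac\rho2(1-\theta)t^2\ge\tfrac14(\theta t+t^2).$$

This gives the bound on $1-\zeta$. □

**Remark 4.** Corollary 1 and Theorem 5(i) show that the best worst-case rate of Method 1 on symmetric $H_+$-matrices, with renumbering allowed, has exact order $\sqrt{1-\rho}$. By Theorem 5(ii), no method of bounded speed has a better dependence on $\nu$ with constants independent of $n$. We do not claim the latter for arbitrarily long triangular sweeps.

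## 5. Model Problems

The statements in this section are analytic; no machine experiments are reported. Let $\hat A$ be the five-point Dirichlet Laplacian on a $p\times p$ grid of the unit square, with diagonal $4I$ and $h=1/(p+1)$. This is the test matrix of [7] without its diagonal shift, and it has $\rho=\cos\pi h$.

**Example 1 (convection and many processors).** Let $p$ be even and let $A=\hat A+A_a$. For neighbouring grid points put $(A_a)_{ij}=\frac h2\,b_{ij}$. Here $b_{ij}=-b_{ji}$ is the component of a fixed Lipschitz vector field along the edge from $i$ to $j$, taken at its midpoint. In general no diagonal scaling makes $A$ symmetric.

Keep the natural ordering. Take $W=I$, and let $L$ have ones in the positions $(2i,2i-1)$ and zeros elsewhere. Then (2) holds by diagonal dominance. The first part of (7) holds with $\tau=1/64$ and $\lambda=8\sin^2(\pi h/2)$.

Extend $x$ by zero to the boundary. Summing over the four neighbours of $i$,

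$$(A_ax)_i=\tfrac h2\sum_jb_{ij}(x_j-x_i)+\tfrac h2x_i\sum_jb_{ij},\qquad\sum_jb_{ij}=O(h).$$

Since $h\|x\|=O(\|x\|_A)$, we get $\|A_ax\|\le c_1h\|x\|_A$, where $c_1$ depends only on the field. For small $h$, Theorem 2 applies with $\varepsilon=\max\{\sqrt{8\lambda},8c_1h\}$. It gives a global factor $1-c_2h$, with $c_2>0$ independent of $h$ and $q$.

In terms of Method 1, the parameters are

$$\Omega=16D,\qquad\alpha_k=1/16,\qquad\beta_k=16(1-\varepsilon),\qquad F_k=0,\qquad\omega=1.$$

Any partition into unions of the pairs $\{2i-1,2i\}$, with $L_k=E_kL$, produces the same iterates. So the rate holds with up to $n/2$ nonoverlapping processors.

**Example 2 (size of the constants).** Take $A=\hat A$ in red–black order with $h\le1/10$. Let $L$ be the full lower part of $B$, and let $W=D$ and $\tau=1/16$. Put $a=\sin\pi h$ and $\varepsilon=a/(1+a)$. Theorem 2 gives global convergence.

If $z_*>0$, as in the test problem of [7], the local factor can be computed exactly. Each Jacobi eigenvalue $\mu$ contributes eigenvalues $1+y$, where

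$$y^2+\frac{2\tau(a+t^2)}{1+a}\,y+\tau^2t^2=0,\qquad t=\sqrt{1-\mu^2}\in[a,1].$$

The discriminant is nonpositive, and $|1+y|^2$ decreases in $t$. Hence the local factor is $1-\frac1{16}\sin\pi h$. Table 1 compares it with the bound of Theorem 4.

**Table 1.** Asymptotic number of steps per decimal digit when $z_*>0$.

| $h$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|
| Lower bound for all choices in Theorem 4 with $\omega=1$ | $2.33\times10^3$ | $2.33\times10^5$ | $2.33\times10^7$ |
| Example 2 | $1.17\times10^3$ | $1.17\times10^4$ | $1.17\times10^5$ |

## 6. Conclusions

On every symmetric $H_+$-matrix, after a renumbering, suitable splittings and parameters give the modulus-based synchronous multisplitting multi-parameter method a global rate of order at least $\sqrt{1-\rho}$. This order is optimal for the method in the worst case. It persists for scaled irreducible $H_+$-matrices with asymmetry $O(\sqrt{1-\rho})$. On irreducible $M$-matrices with $\rho\ge1/2$, the ranges of [5–7] give only order $1-\rho$.

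The construction needs a dominant scaling and, for full speed, an estimate of $\lambda$. The constants are not optimized, and we do not claim an advantage in running time over momentum methods.

## References

1. Cottle, R.W.; Pang, J.-S.; Stone, R.E. *The Linear Complementarity Problem*; Academic Press: San Diego, CA, USA, 1992.
2. Van Bokhoven, W.M.G. Piecewise-Linear Modelling and Analysis. Ph.D. Thesis, Eindhoven University of Technology, 1981.
3. Dong, J.-L.; Jiang, M.-Q. A modified modulus method for symmetric positive-definite linear complementarity problems. *Numer. Linear Algebra Appl.* **2009**, *16*, 129–143.
4. Bai, Z.-Z. Modulus-based matrix splitting iteration methods for linear complementarity problems. *Numer. Linear Algebra Appl.* **2010**, *17*, 917–933.
5. Bai, Z.-Z.; Zhang, L.-L. Modulus-based synchronous multisplitting iteration methods for linear complementarity problems. *Numer. Linear Algebra Appl.* **2013**, *20*, 425–439.
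6. Zhang, L.-T.; Li, J.-L. The weaker convergence of modulus-based synchronous multisplitting multi-parameters methods for linear complementarity problems. *Comput. Math. Appl.* **2014**, *67*, 1954–1959.
7. Zhang, L.-T.; Gu, T.-X. Global modulus-based synchronous multisplitting multi-parameters TOR methods for linear complementarity problems. *Math. Comput. Appl.* **2017**, *22*, 20.
8. Cvetković, L.; Hadjidimos, A.; Kostić, V. On the choice of parameters in MAOR type splitting methods for the linear complementarity problem. *Numer. Algorithms* **2014**, *67*, 793–806.
9. Kumar, B.; Sengar, A.K.S.; Deepmala. Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: A review. *arXiv* **2026**, arXiv:2611.23948.
10. Young, D.M. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* **1954**, *76*, 92–111.
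11. Kahan, W. Gauss–Seidel Methods of Solving Large Systems of Linear Equations. Ph.D. Thesis, University of Toronto, 1958.
12. Cryer, C.W. The solution of a quadratic programming problem using systematic overrelaxation. *SIAM J. Control* **1971**, *9*, 385–392.
13. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, MA, USA, 2004.
14. Chen, Y.; Lan, G.; Ouyang, Y. Accelerated schemes for a class of variational inequalities. *Math. Program.* **2017**, *165*, 113–149.
15. Sengar, A.K.S.; Kumar, B.; Deepmala. Safeguarded spectral acceleration of projected splitting methods for linear complementarity problems. *arXiv* **2026**, arXiv:2612.14507.
16. Garabedian, P.R. Estimation of the relaxation factor for small mesh size. *Math. Tables Aids Comput.* **1956**, *10*, 183–185.
17. Wei, J.; Chen, L. Accelerated over-relaxation heavy-ball method: Achieving global accelerated convergence with broad generalization. *arXiv* **2024**, arXiv:2406.09772.
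18. Zames, G.; Falb, P.L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **1968**, *6*, 89–108.
19. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
20. Berman, A.; Plemmons, R.J. *Nonnegative Matrices in the Mathematical Sciences*; Academic Press: New York, NY, USA, 1979.
21. Bhalgat, A.; Chakraborty, T.; Khanna, S. Approximating pure Nash equilibrium in cut, party affiliation, and satisfiability games. In *Proceedings of the 11th ACM Conference on Electronic Commerce*, 2010; pp. 73–82.
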